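# Asymptotically Efficient Sybil-Proof Diffusion Auctions for Identical Items

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a diffusion auction the seller reaches buyers through invitations, so a buyer can hide her rivals or surround herself with fake identities. Recent multi-unit mechanisms offer either Sybil-proofness or a welfare guarantee, and that guarantee allows a loss linear in the supply. We show that large markets need neither compromise. Suppose that $m$ identical items are sold to risk-neutral buyers who want at most $d$ items each and have marginal values in $[0,1]$. We propose the Audited Diffusion Mechanism (ADM), which uses no prior, never pays a buyer, and is individually rational, incentive compatible, and Sybil-proof in expectation. On every network, whatever its size, its expected welfare is within $O(m(d/m)^{1/22})$ of the optimum. With decreasing marginal values, its expected revenue falls short of that of a VCG auction among all buyers by at most the same amount. Conversely, every individually rational, incentive compatible and weakly budget balanced mechanism loses $\Omega(m(d/m)^{1/4})$ on some tree. A loss of $o(m)$ is therefore attainable exactly when $d=o(m)$, with or without Sybil-proofness. Collusion-proofness, in contrast, forces a worst-case loss of at least $m/9$.

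**Keywords:** Diffusion auction · Multi-unit auction · Sybil-proofness · Asymptotic efficiency · Collusion-proofness

## 1 Introduction

In the diffusion auctions of Li et al. [7], a seller knows only a few buyers and depends on them to bring in the rest. A mechanism should be individually rational (IR) and weakly budget balanced (WBB). It should also be incentive compatible (IC), which here covers invitations as well as bids. Since the seller cannot tell whether an invited account is a real person, it should moreover be Sybil-proof (SP).

These requirements conflict with efficiency. A buyer who is the only link to many high bidders can cut them off and stay in a cheap market. Whatever utility she obtains there must also be granted to her in the true market, and many such buyers may stand in a row. Rewarding invitations is the usual remedy, but fake identities can then collect the rewards.

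Zhang et al. [13] recently used randomization to obtain welfare guarantees for bounded values. For $m$ items and unit-demand buyers they give two mechanisms. MUPDM is approximately efficient if the seller has at least $m$ neighbors, but it is not SP. SP-MUPDM is SP, but comes with no welfare guarantee. They ask whether these properties can be combined, in particular for multi-demand buyers. We address a stronger question.

> *Can a Sybil-proof diffusion auction do almost as well as a seller who knows every buyer?*

### 1.1 Related Work

IR, IC, WBB and exact efficiency are incompatible already for one item [6, 11]. Chen et al. [2] designed Sybil-proof single-item mechanisms and showed that deterministic IR, WBB and SP mechanisms have worst-case efficiency ratio zero.

The first multi-unit mechanisms [5, 14] turned out not to be IC [4, 11], and Guo et al. [4] repaired the one in [5]. Fang et al. [3] proposed MUDAN and a multi-demand version of it, which secure a $1/m$ fraction of the optimum among the buyers they explore. For unrestricted demands, Takanashi et al. [11] bound the multiplicative ratio of deterministic IC mechanisms by $\lfloor\sqrt m\rfloor/m$. The closest work is [13]. When the optimum is $m$, its bound for MUPDM certifies less than $0.32m$. None of these works guarantees a sublinear loss under WBB.

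We build on several known ideas. Pricing a buyer against those whom she cannot exclude comes from [5, 7], and allocation rules that favor inviters are studied in [3, 4]. Giving up a few trades in a large market goes back to McAfee [9]. Nissim et al. [10] make an almost truthful mechanism exactly truthful by occasionally running one that punishes deviations. Our potential $\Phi$ is a variant of the Marcinkiewicz integral, and Lemma 3 is a one-sided form of its exponential integrability [15]. The lower bound uses size-biased branching trees [8]. We prove everything that we need about these objects.

### 1.2 Our Contributions

All results concern $m$ identical items, marginal values in $[0,1]$, and a known bound $d$ on each buyer's demand.

| Mechanism | Demand | IC | SP | Welfare guarantee |
|---|---|---|---|---|
| MUDAN [3] | unit or multi | ✓ | ✗ | $1/m$ of the optimum among explored buyers |
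| MUPDM [13] | unit | ✓ | ✗ | $(\frac{e}{2(e-1)\delta},m\delta)$-efficient, given $m$ seller neighbors |
| SP-MUPDM [13] | unit | ✓ | ✓ | none given |
| ADM | at most $d$ | ✓ | ✓ | $\mathrm{OPT}-O(m(d/m)^{1/22})$ on every network |

*Table 1. Multi-unit diffusion auctions. All four are IR and WBB.*

1) We propose ADM, which is IR, WBB, IC, SP and feasible (Theorems 1–3). Its welfare loss is $O(m(d/m)^{1/22})$, independently of the size and shape of the network (Theorem 4). With decreasing marginal values, the same bound holds for its revenue shortfall against a VCG auction among all buyers (Theorem 5).

2) We prove that every IR, IC and WBB mechanism has loss $\Omega(m(d/m)^{1/4})$, even if it is randomized and pays rewards (Theorem 6). The best possible loss per item thus vanishes polynomially in $d/m$, whether or not SP is required.

3) We separate Sybil attacks from collusion. Every IR, WBB and collusion-proof mechanism has loss at least $m/9$, even for $d=1$ (Theorem 7).

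The two exponents do not match, and the constants in the upper bound are large, so it is an asymptotic result.

Section 2 gives the model, Section 3 presents and analyzes ADM, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Preliminaries

A seller $s$ has $m$ identical items and knows a set $r_s$ of buyers. Buyers have distinct names from a linearly ordered set. The *type* of buyer $i$ is $(v_i,r_i)$, where $r_i$ is the set of buyers she knows and $v_i(q)$ is her value for $q$ items. For a public integer $1\le d\le m$ we assume
$$v_i(0)=0,\qquad 0\le v_i(q+1)-v_i(q)\le 1,\qquad v_i(q)=v_i(d)\ \text{ for } q\ge d .$$
Valuations need not be concave. The multi-unit model of [13] is the case $d=1$.

An invited buyer reports a valuation of this form and invites a subset of $r_i$. The reports define a finite directed graph. The mechanism sees only the *profile* formed by the set $N$ of buyers reachable from $s$ and their reports. It chooses, possibly at random, a quantity and a payment for each buyer in $N$. A buyer's utility is her expected value minus her expected payment. We write $W$ for the total value of the allocation and $\mathrm{OPT}\le m$ for its maximum.

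**Properties of mechanisms.**

- **Feasibility.** Every outcome allocates at most $m$ items. Our lower bounds concern feasible mechanisms.
- **IR.** A buyer who reports her true valuation has non-negative utility.
- **IC.** Reporting her true type maximizes a buyer's utility, whatever the others report.
- **WBB.** The seller's expected revenue is non-negative on every profile.
- **Approximate efficiency.** A mechanism is $(\epsilon,\delta)$-efficient if $\epsilon\,\mathbf E[W]+\delta\ge\mathrm{OPT}$ on every profile [13]. Its *loss* is the supremum of $\mathrm{OPT}-\mathbf E[W]$ over all profiles.

In a *Sybil attack* [2], buyer $i$ controls a finite set $F$ consisting of $i$ and any number of new identities. Each member reports any valuation and invites any subset of $r_i\cup F$. Nobody outside $F$ knows a new identity. If member $j$ receives $q_j$ items and pays $p_j$, the attacker's utility is
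$$\mathbf E\Big[v_i\Big(\sum_{j\in F}q_j\Big)-\sum_{j\in F}p_j\Big].$$
A mechanism is **SP** if this never exceeds her truthful utility, whatever the others report.

This is the usual convention for false-name bids [12]: the attacker pools the items and pays every bill. In [13] her utility is written as a sum over identities. The two agree when at most one identity can win, as in the Sybil-proof mechanisms there. Otherwise the sum would credit a unit-demand buyer for items she does not want.

**Critical nodes.** We write $a\preccurlyeq j$, and call $a$ *critical* for $j$, if every path from $s$ to $j$ contains $a$. This is the ancestor relation of a tree rooted at $s$, the *critical tree*. Let $D_a=\{j:a\preccurlyeq j\}$, which contains $a$. Any two such sets are nested or disjoint. A simple path from $s$ to a node of $D_a$ stays inside $D_a$ after it reaches $a$.

When we discuss an attack by $i$, primes mark the profile after the attack. Unprimed symbols refer to the profile in which $i$ is truthful. Unreachable identities are dropped from $F$.

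**Lemma 1.** *For every attack by $i$:*

1) *$F\subseteq D'_i\subseteq D_i\cup F$. Buyer $i$ has the same critical nodes in both profiles. For each such node $a$, the participants outside $D_a$ are exactly those outside $D'_a$.*

2) *If $b\in D_i\setminus\{i\}$, then either no node of $D_b$ participates after the attack, or $D_b\subseteq D'_b\subseteq D'_i\setminus F$.*

*Proof.* Contracting $F$ to $i$ turns every path after the attack into a walk before it. Simple paths to $i$, and paths from $s$ that avoid $i$, are the same in both profiles. This gives 1).

By contraction, every path to a node of $D_b$ still contains $b$. If $b$ participates, so does all of $D_b$, since the edges inside $D_b$ are unchanged. Finally, a simple path to a member of $F$ is a simple path to $i$ followed by members of $F$, so it avoids $b$. ∎

## 3 Mechanism Design and Property Analysis

For $d=1$, Sybil-proofness with a linear loss is easy. Draw a price with density $1/p$ on $[1/e,1]$, as in [1], and sell to the first $m$ willing buyers in breadth-first order. No attack earns a buyer an earlier turn. The expected revenue, and hence the expected welfare, is at least $\mathrm{OPT}-m/e$.

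For a sublinear loss we let the price follow the market. We then refuse to serve buyers who look as if they have just cut the network. The rule must refuse few buyers in any one profile, yet catch most potential cutters along every chain of critical nodes. A rare audit makes it unprofitable to disguise a cut with fake identities.

### 3.1 Audited Diffusion Mechanism

Set
$$J=\lfloor (m/d)^{1/22}\rfloor,\quad B=8dJ^3,\quad L=m/J^3,\quad K=J^{15},\quad k=(1-200/J)\,m .$$
We assume $J\ge2000$ and treat smaller $J$ after Definition 1. Then
$$8d\le B,\qquad B(2+\ln K)\le L,\qquad 2L\le m/J .$$

**Tariffs.** For each *level* $\ell\in\{0,\dots,J\}$, let
$$P_\ell(q)=\frac1J\Big((\ell+1)q-\frac{q^2}{2d}\Big),\qquad 0\le q\le d .$$
This tariff is increasing and concave, with marginal prices in $[\ell/J,(\ell+1)/J]$.

Let $U_j(\ell)$ be the maximum of $v_j(q)-P_\ell(q)$ over $q\in\{0,\dots,d\}$. The *weight* $w_\ell(j)$ is the smallest maximizer. Weights are non-increasing in $\ell$ and vanish at level $J$. The seller has weight zero, and the weight of a set is the sum over its members.

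For any quantities $q_j\le d$,
$$v_i\Big(\sum_j q_j\Big)-\sum_j P_\ell(q_j)\le U_i(\ell)-\Pi,\quad\text{where }\ \Pi=\sum_jP_\ell(q_j)-P_\ell\Big(\min\Big\{d,\sum_jq_j\Big\}\Big)\ge0. \tag{1}$$

The following notions are defined at each level $\ell<J$. We omit the level when it is clear, and write $w=w_\ell$ and $w^+=w_{\ell+1}$.

**Order.** The length of a path is the total weight of its nodes except the last. The *depth* $h(j)$ is the least length of a path from $s$ to $j$. Order the buyers by depth, then by the fewest edges on a path of that length, and then by name. Let $E_j$ be the set of buyers before $j$.

Every other buyer on an optimal path to $j$ lies in $E_j$. In particular, a buyer precedes everyone else for whom she is critical. A path that places a buyer before $i$ cannot pass through $i$. Hence an attack by $i$ satisfies $E_i=E'_i\subseteq E'_j$ for all $j\in F$.

**Load.** The *load* and the *full load* of $j$ are
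$$\alpha(j)=w^+(N\setminus D_j)+(w-w^+)(E_j),\qquad \bar\alpha(j)=\alpha(j)+w^+(D_j).$$
The load measures the demand that has priority over $j$ and that she cannot exclude. Note that $w(E_j)\le\alpha(j)\le\bar\alpha(j)\le w(N)$.

**Following.** A node $b\in D_j\setminus\{j\}$ *blocks* $j$ if $\alpha(j)+w^+(D_b)\ge k$. The *following* of $j$ is
$$\lambda(j)=w(D_j\setminus\{j\})-\max\{w(D_b): b\text{ blocks }j\},$$
where an empty maximum is $0$.

**Cover.** Let $\kappa(u)=u^2(3-2u)$ on $[0,1]$. It is increasing, and $u^2\le\kappa(u)\le3u^2$. It is also the probability that at least two of three independent draws fall in a set of probability $u$. Therefore
$$\sum_c u_c\le1\ \Longrightarrow\ \sum_c\kappa(u_c)\le1. \tag{2}$$
Let $s=a_0,a_1,\dots,a_n=j$ be the critical nodes of $j$ in order. Her *gaps* are
$$g_t=\min\{L,\,w(D_{a_{t-1}}\setminus D_{a_t})\},\qquad t=1,\dots,n .$$
With $y_t=B+g_{t+1}+\dots+g_n$, her *cover* is
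$$\Phi(j)=-\sum_{t=1}^n\ln\kappa(y_t/y_{t-1})\ \ge 0 .$$
Informally, $e^{-\Phi(j)}$ measures how plausible it is that the network was cut at $j$.

**Margin.** Let $h^j$ denote depth when $w(j)$ is replaced by $0$, so that $h^j\le h\le h^j+d$. Put
$$A_j(t)=w\big(\{x\ne j: h^j(x)\le h(j)+t\}\big),\qquad \mu(j)=\min\{t\ge0: A_j(t)\ge m-t\}.$$
The *margin* $\mu(j)$ is small when the buyers not much deeper than $j$ nearly exhaust the supply.

Finally, the *score* of $j$ is
$$\sigma(j)=\max\Big\{\Phi(j)+\frac{2\lambda(j)}B-\ln K,\ \ \frac{2L-\mu(j)}B\Big\}.$$

**Definition 1 (Audited Diffusion Mechanism).** ADM works as follows.

1) *Audit.* With probability $1/J$, draw $\ell$ uniformly from $\{0,\dots,J-1\}$. Admit each buyer $j$ who has $w(E_j)\le m-d$ at level $\ell$, and give her level $\ell$. Give everyone else level $J$.

2) *Clearing.* Otherwise, draw $\theta$ uniformly from $[0,1]$. Give each buyer $j$ the least level $\ell<J$ with $\alpha_\ell(j)<k$ and $\sigma_\ell(j)\ge\theta$, or level $J$ if there is none.

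3) A buyer $j$ with level $\ell$ receives $w_\ell(j)$ items and pays $P_\ell(w_\ell(j))$.

If $J<2000$, we always run the audit. The proofs below show that an audit alone is feasible, IR, WBB and SP, and the bounds in Theorems 4 and 5 are then trivial.

As an example of the clearing step, let $d=1$ and take a path of $m/2$ buyers of value $1/2$. Their covers are tiny, but all except the last $O(B\ln K)$ have a large following and buy at level $0$. Now append $m$ buyers of value $1$. At every level she can afford, each original buyer is blocked by her successor, so she buys nothing. Cutting the path does not help her, because it leaves her without a following. In a star with $m/2$ leaves of value $1/2$, by contrast, everyone has a large cover and buys.

Each level requires one critical tree, $|N|+1$ shortest-path computations, and $O(|N|^2)$ further operations on real numbers. The running time is thus polynomial in the size of the profile and in $J$.

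### 3.2 Individual Rationality and Incentive Compatibility

The next lemma says that an attack can raise a score only through identities of positive weight.

**Lemma 2.** *Fix a level, an attack by $i$, and $j\in F$ with $\alpha'(j)<k$. Let $\xi=w'(F\setminus\{j\})$. Then $\alpha(i)<k$ and $\sigma'(j)\le\sigma(i)+2\xi/B$.*

*Proof.* By Lemma 1 and $E_i\subseteq E'_j$,
$$\alpha'(j)\ge\alpha(i)+w'^{+}(D'_i\setminus D'_j). \tag{3}$$
Hence $\alpha(i)<k$. Put $\zeta=w'(D'_i\setminus D'_j)$.

*Cover.* The gaps of $j$ are those of $i$, followed by new gaps with some sum $\zeta_0\le\zeta$. Each old ratio $y_t/y_{t-1}$ becomes $(y_t+\zeta_0)/(y_{t-1}+\zeta_0)$, which is no smaller. The new ratios have product $B/(B+\zeta_0)$. Since $\kappa(u)\ge u^2$, we get $\Phi'(j)\le\Phi(i)+2\zeta/B$.

*Following.* We claim that $\zeta+\lambda'(j)\le\lambda(i)+\xi$. We always have
$$\zeta+\lambda'(j)\le w'(D'_i\setminus\{j\})\le w(D_i\setminus\{i\})+\xi ,$$
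which proves the claim if nothing blocks $i$. Otherwise let $b$ be a blocker with the largest $w(D_b)$. It suffices to show that one of the two inequalities has slack at least $w(D_b)$.

If $D_b$ no longer participates, the second one does. If it participates, then $D_b\subseteq D'_b\subseteq D'_i\setminus F$. The set $D'_b$ cannot be disjoint from $D'_j$, since (3) would then give $\alpha'(j)\ge k$. As $j\notin D'_b$, we have $D'_b\subseteq D'_j\setminus\{j\}$. By (3), $b$ blocks $j$, so the first inequality has the required slack.

*Margin.* We have $h'(j)\le h(i)+\xi$. Contracting $F$ shows that
$$h'(x)\ge h'^{\,j}(x)\ge h^i(x)\qquad\text{for every participant }x\notin F. \tag{4}$$
Thus $A'_j(t)\le A_i(t+\xi)+\xi$, which gives $\mu(i)\le\mu'(j)+\xi$.

The cover and following estimates bound the first term of the score, and the margin estimate bounds the second. ∎

**Theorem 1.** *ADM is IR, WBB and IC for every outcome of its random choices.*

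*Proof.* Payments are non-negative, and a truthful buyer receives a best quantity at her level. It remains to show that a misreport cannot lower her level. In an audit this holds because $E_i$ does not depend on her report. In the clearing step it follows from Lemma 2 with $F=\{i\}$ and $\xi=0$. ∎

### 3.3 Sybil-proofness

Fake identities can help in the clearing step. In an audit, however, they buy unwanted items or forfeit the quantity discount.

**Theorem 2.** *ADM is SP.*

*Proof.* Fix an attack by $i$, and let $U=U_i$ refer to her true valuation. If an audit admits a member of $F$, it also admits the truthful $i$. By (1), the attack gains nothing in any audit.

Let $\ell_0$ be the least level with $\alpha_{\ell_0}(i)<k$. If there is none, then by Lemma 2 no member of $F$ buys in the clearing step, and we are done. Otherwise every member gets a level at least $\ell_0$ in that step. If $\sigma_{\ell_0}(i)\ge1$, the truthful $i$ always gets level $\ell_0$, and we are done by (1).

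So assume $\sigma_{\ell_0}(i)<1$. Define
$$f_j=w'_{\ell_0}(j),\qquad f=\sum_{j\in F}f_j,\qquad Q=\sum_{j\in F}f_j(f-f_j).$$

*Step 1: the gain from clearing.* For real $\theta$, let $\rho(\theta)$ be the level that the truthful $i$ would get with threshold $\theta$. This is a non-decreasing function with values in $[0,J]$.

Let $\delta_j=2(f-f_j)/B$. By Lemma 2 and the monotonicity of weights, member $j$ gets a level at least $\rho(\theta-\delta_j)$ and buys at most $f_j$ items. Consecutive tariffs differ by $1/J$ per item. By (1), the attacker's utility at threshold $\theta$ is therefore at most
$$U(\rho(\theta))+\sum_{j\in F}\frac{f_j}J\big(\rho(\theta)-\rho(\theta-\delta_j)\big).$$
It is also at most $U(\rho(\theta-2f/B))$.

If $\phi$ is monotone with values in an interval of length $C$, then $\int_0^1|\phi(\theta)-\phi(\theta-\delta)|\,d\theta\le C\min\{1,\delta\}$. Apply this to $\rho$ and to $U\circ\rho$, whose values lie in $[0,d]$. The expected gain $\Gamma$ from the clearing step satisfies
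$$\Gamma\le 2Q/B\qquad\text{and}\qquad\Gamma\le d\min\{1,2f/B\}. \tag{5}$$

*Step 2: the audit reaches the identities.* Consider the audit at level $\ell_0$, and let $\hat f$ be the weight of the admitted members of $F$. We claim that either all members are admitted or $\hat f\ge B/2$.

Since $\sigma(i)<1$, we have $\mu(i)>2L-B\ge L$, and so $A_i(L)<m-L$. Suppose that $\hat f\le L$ and that $j$ is the first member not admitted. The other members on an optimal path to $j$ precede her, so $h'(j)\le h(i)+\hat f$. By (4), every buyer in $E'_j\setminus F$ is counted in $A_i(L)$. Hence
$$m-d<w'(E'_j)<m-L+\hat f .$$
This gives $\hat f>L-d\ge B/2$, proving the claim.

*Step 3: the cost of the audit.* The audit at level $\ell_0$ has probability $J^{-2}$. It admits the truthful $i$, because $w(E_i)<k\le m-d$. By (1), the attack loses at least $\Pi$ in this audit, where $\Pi$ is computed from the admitted quantities. It suffices to show that $\Pi/J^2\ge\Gamma$.

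If $f\le2d$, all members are admitted. For $f\le d$ we have $J\Pi=Q/(2d)$. For $d<f\le2d$ we have $Q\ge f(f-d)\ge2(f-d)^2$, and therefore
$$J\Pi\ge f-\frac d2-\frac{\sum_j f_j^2}{2d}=\frac{Q-(f-d)^2}{2d}\ge\frac Q{4d}.$$
In both cases $\Pi/J^2\ge2Q/B$.

If $f>2d$, then $\hat f\ge\min\{f,B/2\}>2d$. Since $f_j^2\le df_j$, we get $J\Pi\ge(\hat f-d)/2\ge\hat f/4$. Thus
$$\Pi/J^2\ge2d\hat f/B\ge d\min\{1,2f/B\}.$$
By (5), the attack is unprofitable in every case. ∎

### 3.4 Feasibility

The load of $j$ ignores the demand in $D_j$, so some buyers are served below the market price. We show that the $m-k$ reserved items suffice for them. The main point is that large covers are rare along a chain.

**Lemma 3.** *Let $g_1,\dots,g_n\ge0$ and $x_t=g_1+\dots+g_t$. Let $\Phi_t$ be the cover computed from the gaps $g_1,\dots,g_t$. Then*
$$\sum_{t=0}^{n-1}\min\{g_{t+1},B\}\,e^{\Phi_t/5}\le100\,(B+x_n).$$

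*Proof.* The function $\psi_g(y)=\kappa(y/(y+g))^{-1/5}$ is non-increasing in $y>0$ and is at least $1$. For $g>0$, substituting $u=y/(y+g)$ and integrating by parts gives
$$\int_0^\infty(\psi_g(y)-1)\,dy=\frac{6g}5\int_0^1u^{-2/5}(3-2u)^{-6/5}\,du\le5\,(1-3^{-1/5})\,g\le0.99\,g .$$
The first inequality is Chebyshev's integral inequality for a decreasing and an increasing factor. The bound is trivial for $g=0$.

For $0\le r\le n$, let $\nu_r$ be the measure that, for each $t$ with $r\le t<n$, puts mass
$$\min\{g_{t+1},B\}\prod_{r<r'\le t}\psi_{g_{r'}}(B+x_t-x_{r'})$$
at the point $B+x_t-x_r$. We prove by downward induction that $\nu_r([0,y])\le100y$ for all $y\ge0$. This is clear for $\nu_n=0$.

To obtain $\nu_{r-1}$, we multiply $\nu_r$ by $\psi_{g_r}$, shift it right by $g_r$, and add an atom of mass $\min\{g_r,B\}$ at $B$. If $y<g_r$, only this atom can lie in $[0,y]$, and in that case its mass is at most $y$. If $y\ge g_r$, the induction hypothesis and the monotonicity of $\psi_{g_r}$ give
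$$\nu_{r-1}([0,y])\le g_r+100\int_0^{y-g_r}\psi_{g_r}\le g_r+100(y-g_r)+99g_r=100y .$$
The sum in the lemma equals $\nu_0([0,B+x_n])$. ∎

In the clearing step, a *winner* is a buyer who receives at least one item. Put $k'=k+m/J$. A winner $j$ with level $\ell$ is *regular* if $\bar\alpha_\ell(j)\le k'$, and *irregular* otherwise. Let $\ell^*$ be the least level with $w_{\ell^*}(N)\le k'$. Since $\bar\alpha_\ell(j)\ge w_{\ell+1}(N)$, every regular winner has level at least $\ell^*-1$.

**Theorem 3.** *ADM is feasible. In the clearing step, the irregular winners receive at most $153m/J$ items.*

*Proof.* An audit is feasible because its last admitted buyer has $w(E_j)\le m-d$.

Now fix $\theta$. If no regular winner has level $\ell^*-1$, the regular winners receive at most $w_{\ell^*}(N)\le k'$ items. Otherwise let $j$ be the last such winner in the order of that level. The regular winners then receive at most $\bar\alpha_{\ell^*-1}(j)+d\le k'+d$ items. As $k'+d+153m/J\le m$, it remains to prove the second statement.

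Fix a level. Each irregular winner $j$ of this level has $w^+(D_j)>m/J$ and $w^+(N\setminus D_j)<k$. So at most $J$ of them can have pairwise disjoint sets $D_j$. These winners are therefore covered by at most $J$ chains of the order $\preccurlyeq$. There are $J$ levels and $J^2L=m/J$, so it suffices to show that each such chain $C$ has weight at most $153L$.

Let $j^*$ be the last member of $C$, so that $w(E_{j^*})<k$. The members of depth at least $h(j^*)-2L-d$ have total weight at most $2L+2d$. Let $C_0$ consist of the other members, and assume it is non-empty.

For $j\in C_0$, every buyer counted in $A_j(2L)$ has depth less than $h(j^*)$. Thus $A_j(2L)<k\le m-2L$, so $\mu(j)>2L$. Since $\sigma(j)\ge\theta\ge0$, it follows that
$$\Phi(j)\ge\ln K-2\qquad\text{or}\qquad\lambda(j)\ge B. \tag{6}$$

Let $a_0,\dots,a_n$ be the critical nodes of the last member of $C_0$, and let $g_1,\dots,g_n$ be her gaps. We claim that $\sum_tg_t<k$.

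Put $X_t=D_{a_{t-1}}\setminus D_{a_t}$. We show that the nodes of $X_t$ with depth less than $h(a_{t-1})+L$ weigh at least $g_t$. This is clear if all nodes of $X_t$ have such a depth. Otherwise, note that each node of $X_t$ is reachable from $a_{t-1}$ by a simple path inside $X_t$. Follow such a path until it first meets a node of depth at least $h(a_{t-1})+L$. The earlier nodes on it weigh at least $L$, as required. The sets $X_t$ are disjoint, and all buyers just counted lie in $E_{j^*}$. This proves the claim.

For $t<n$ we have $w(a_t)\le\min\{g_{t+1},B\}$. By Lemma 3, the members satisfying the first alternative of (6) weigh at most
$$d+100(B+k)\,e^{2/5}K^{-1/5}\le d+150L .$$

For the second alternative, let $j$ be followed by $b$ in $C_0$. If $w(D_j\setminus D_b)<B$, then
$$\alpha(j)+w^+(D_b)>\bar\alpha(j)-B>k'-B\ge k .$$
So $b$ blocks $j$, and $\lambda(j)<B$. Hence $\lambda(j)\ge B$ forces the gaps between $j$ and $b$ to sum to at least $B$. At most $1+m/B$ members therefore satisfy the second alternative, and they weigh at most $d+L/8$.

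Altogether, $w(C)\le(152+\tfrac18)L+4d\le153L$. ∎

### 3.5 Approximate Efficiency

We next show that the score refuses little of the demand that the market can serve.

**Lemma 4.** *Fix a level, and let $Z$ be the set of buyers who have no blocker and have score less than $1$. Then $w(Z)\le800m/J$.*

*Proof.* Write $S_a=w(D_a)$. Each $j\in Z$ has
$$\lambda(j)=S_j-w(j),\qquad \mu(j)>L,\qquad \Phi(j)+2\lambda(j)/B<1+\ln K .$$
In particular $S_j\le L$. Since $e^{-\lambda(j)/B}\le B/(B+\lambda(j))\le2B/(B+S_j)$, we get
$$w(Z)\le4eK\sum_{j\in Z}w(j)\,e^{-\Phi(j)}\frac{B^2}{(B+S_j)^2}. \tag{7}$$

For a node $c$ with parent $a$ in the critical tree, let $u_c=(B+S_c)/(B+S_a)$. For $j\in D_a$, let $\pi(a,j)$ be the product of $\kappa(u_c)$ over the nodes $c\neq a$ on the tree path from $a$ to $j$. Define
$$Y(a)=(B+S_a)^2\sum_{j\in D_a}\frac{w(j)\,\pi(a,j)}{(B+S_j)^2}.$$
We claim that
$$Y(a)\le S_a+2S_a^2/B. \tag{8}$$
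This is trivial if $S_a=0$. Otherwise put $S=S_a$. Summing over the children $c$ of $a$, we have $Y(a)=w(a)+\sum_c(3-2u_c)Y(c)$. By induction and (2),
$$\begin{aligned}(B+S)Y(a)&\le(B+S)w(a)+\sum_c(B+3S-2S_c)\Big(S_c+\frac{2S_c^2}B\Big)\\&=(B+S)w(a)+(B+3S)\sum_cS_c+\frac{2S^3}B\sum_c\kappa(S_c/S)\\&\le(B+3S)S+\frac{2S^3}B=(B+S)\Big(S+\frac{2S^2}B\Big).\end{aligned}$$

Call a maximal set $D_a$ with $S_a\le L$ a *cluster*. Clusters are disjoint and cover $Z$. Let $j$ lie in the cluster $D_a$. Her gaps below $a$ are not truncated, so each corresponding ratio $y_t/y_{t-1}$ is at most $u_{a_t}$.

If $a=s$, then $e^{-\Phi(j)}\le\pi(s,j)$, and by (8) the sum in (7) is at most $2B$.

If $a\ne s$, the gap $g$ just above $a$ satisfies $S_a+g\ge L$. Hence
$$e^{-\Phi(j)}\le\pi(a,j)\,\kappa\Big(\frac{B+S_a}{B+L}\Big)\le\pi(a,j)\,\frac{3(B+S_a)^2}{L^2}.$$
By (8), this cluster contributes at most $3B^2Y(a)/L^2\le9BS_a/L$ to the sum in (7).

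Finally, let $j$ be a deepest member of $Z$. Every node of a cluster $D_a$ that meets $Z$ has depth at most $h(a)+L\le h(j)+L$. These clusters therefore have total weight at most $A_j(L)+d\le m$. In all cases,
$$w(Z)\le36eKBm/L\le800dJ^{21}\le800m/J .\qquad∎$$

**Theorem 4.** *On every profile, ADM satisfies $\mathbf E[W]\ge\mathrm{OPT}-2000m/J$. In particular, it is $(1,\,4000\,m(d/m)^{1/22})$-efficient.*

*Proof.* Let $\ell^\circ$ be the least level with $w_{\ell^\circ}(N)<k$. Give buyer $j$ the *target level* $\ell_j=\ell^\circ-1$ if $\ell^\circ>0$ and $\bar\alpha_{\ell^\circ-1}(j)<k$. Otherwise let $\ell_j=\ell^\circ$. Her target quantity is $q_j^\circ=w_{\ell_j}(j)$.

If $\ell^\circ>0$, then $\sum_jq^\circ_j\ge k$. Indeed, the buyers with target level $\ell^\circ-1$ form an initial segment of that level's order. The sum equals the full load of the first buyer outside this segment, or $w_{\ell^\circ-1}(N)$ if there is no such buyer.

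Let $(q_j^*)$ be an optimal allocation with all $q_j^*\le d$, and put $p=\ell^\circ/J\le1$. Each $q_j^\circ$ is a best quantity under $P_{\ell_j}$, whose marginal prices lie in $[p-1/J,\,p+1/J]$. Summing over buyers,
$$\sum_jv_j(q_j^\circ)\ge\mathrm{OPT}+\Big(p-\frac1J\Big)k-\Big(p+\frac1J\Big)m\ge\mathrm{OPT}-\frac{202m}J .$$
For $\ell^\circ=0$ the first inequality holds because tariffs are non-negative.

A buyer with $q_j^\circ>0$ has full load less than $k$ at her target level, so she has no blocker there. If her score there is at least $1$, the clearing step gives her at least $q^\circ_j$ items. By Lemma 4, applied to the at most two target levels below $J$, the target quantities of the remaining buyers sum to at most $1600m/J$.

The clearing step thus has $W\ge\mathrm{OPT}-1802m/J$ for every $\theta$. The audit costs at most a further $m/J$ in expectation. ∎

*Remark.* If $d=o(m)$ and $\mathrm{OPT}=\Omega(m)$, ADM obtains a $1-o(1)$ fraction of the optimum. Randomization is needed only for Sybil-proofness: the clearing step with a fixed $\theta$ is a deterministic IR, IC and WBB mechanism with the same welfare bound.

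### 3.6 The Seller's Revenue

Suppose that valuations have decreasing marginal values. Let $p^*$ be the $(m+1)$-st largest marginal value among all buyers. A seller who could contact everyone and run the VCG auction would earn at most $mp^*$, with equality for $d=1$.

**Theorem 5.** *With decreasing marginal values, the expected revenue of ADM is at least $mp^*-2000m/J$.*

*Proof.* We may assume $p^*>2/J$. At level $\ell^*$, every unit with marginal value above $(\ell^*+1)/J$ is demanded. Since $w_{\ell^*}(N)\le m$, we have $p^*\le(\ell^*+1)/J$. Regular winners therefore pay at least $(\ell^*-1)/J\ge p^*-2/J$ per item.

Moreover $\ell^\circ\ge\ell^*>0$. By the proof of Theorem 4, the clearing step sells at least $k-1600m/J$ items. By Theorem 3, at least $m-1953m/J$ of them go to regular winners. The expected revenue is at least
$$(1-1/J)(p^*-2/J)(m-1953m/J)\ge mp^*-2000m/J .\qquad∎$$

## 4 Limits of Multi-Unit Diffusion Auctions

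In this section, mechanisms may be randomized and may pay rewards. A buyer has *value* $t$ if her valuation is $t\min\{q,d\}$. Her *share* is $\mathbf E[\min\{q,d\}]/d$, where $q$ is the number of items she receives.

### 4.1 A Polynomial Lower Bound

When many buyers could cut the network, rewards are too expensive, and these buyers must be compensated with items.

**Lemma 5.** *Consider an IR, IC and WBB mechanism and a profile containing a set $R$ of $n$ buyers of value $t$. Let $0<\varepsilon\le(1-t)/2$. For $a\in R$, let $z_a^-$ be her share when her value is changed to $t+\varepsilon$ and she knows nobody. Let $z_a^+$ be her share when only her value is changed, to $t+2\varepsilon$. Then*
$$\frac1n\sum_{a\in R}z_a^+\ge\frac1{2n}\sum_{a\in R}z_a^--\frac m{2\varepsilon dn}.$$

*Proof.* Let $u_a$ and $u_a^+$ be her truthful utilities at values $t$ and $t+2\varepsilon$. At value $t+2\varepsilon$ she can report the type that defines $z_a^-$. So IC and IR give $u_a^+\ge\varepsilon dz_a^-$. At value $t$ she can report $t+2\varepsilon$, so $u_a\ge u_a^+-2\varepsilon dz_a^+$. Finally, IR and WBB give $\sum_{a\in R}u_a\le m$. ∎

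**Theorem 6.** *There is an absolute constant $c>0$ such that every IR, IC and WBB mechanism has loss at least $c\,m(d/m)^{1/4}$, even on trees.*

*Proof.* Let $\Lambda$ be the loss on trees, and let $M=\lfloor m/d\rfloor$.

*A first bound.* Take a path of $n$ buyers of value $0$, followed by $m$ buyers of value $1$. Apply Lemma 5 to the former with $\varepsilon=1/3$. In the profile defining $z_a^-$ the optimum is $d/3$, so $z_a^-\ge1-3\Lambda/d$. In the profile defining $z_a^+$ the optimum is $m$ and the welfare is at most $m-dz_a^+/3$, so $z_a^+\le3\Lambda/d$. Letting $n\to\infty$ gives
$$\Lambda\ge d/9. \tag{9}$$
We may therefore assume $M\ge16$. Set
$$H=2\lfloor\sqrt M/4\rfloor,\qquad T=\lceil M^{1/4}\rceil,\qquad \varepsilon=1/(4T).$$

*Random stages.* A *free stage* with base value $t$ is built from independent choices as follows.

- Its *sites* are the binary words of length at most $H$. Each edge from a word to a one-letter extension is open with probability $1/2$.
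- Each site has a row of $n$ buyers with fixed names. A uniformly chosen one is *active* and has value $t+\varepsilon$ or $t+2\varepsilon$ with equal probability. The others have value $t$.
- If a site has an open outgoing edge, its row forms a path. The last buyer of the row knows the first buyer of each site reached by such an edge.
- Otherwise the site is a *leaf*, and its path ends at its active buyer.

The stage is entered at the first buyer of the empty word. In a *forced stage*, we also choose a uniform word of length $H$ and open all edges on the way to it. The sites on this route form the *spine*. The active buyer of its last site is the *exit*.

The full instance consists of $T$ independent forced stages with base values $0,2\varepsilon,\dots,2(T-1)\varepsilon$. The seller knows the entrance of the first stage, and each exit knows the next entrance. The last exit knows $m$ buyers of value $1$. All other values are at most $1/2$.

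*Most leaves are served.* Fix some initial forced stages, and end the network with a free version of the next stage. Call this stage *small* if at most $M$ of its sites are reachable.

In a small stage, all active buyers can be served in full. Every item that an active buyer lacks can be taken from the unsold stock or from a non-active buyer, with a gain of at least $\varepsilon$. Writing $z_x$ for the share of the active buyer at site $x$, we obtain
$$\sum_{x\text{ reachable}}(1-z_x)\le\frac{\Lambda}{\varepsilon d}.$$

Let $\beta_h$ be the probability that some site of length $h$ is reachable. Then $\beta_{h+1}=\beta_h-\beta_h^2/4$. Thus $1/\beta_{h+1}\ge1/\beta_h+1/4$, and $\beta_{H/2}\le8/H$.

For a word $x$ of length $h<H$, let $\mathcal E_x$ be the event that $x$ is a reachable leaf whose active buyer has value $t+\varepsilon$. It has probability $2^{-h}/8$. Therefore
$$\sum_{h=H/2}^{H-1}2^{-h}\sum_{|x|=h}\mathbf E\big[(1-z_x)\mathbf 1_{\rm small}\mid\mathcal E_x\big]\le8\,\beta_{H/2}\,\frac\Lambda{\varepsilon d}\le\frac{64\Lambda}{\varepsilon dH}.$$
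Given $\mathcal E_x$, the expected number of reachable sites is at most $h+1+hH/2\le H^2\le M/4$. The stage is thus small with conditional probability at least $3/4$. If $\Lambda\le\varepsilon dH^2/512$, it follows that
$$\sum_{h=H/2}^{H-1}2^{-h}\sum_{|x|=h}\mathbf E[z_x\mid\mathcal E_x]\ge\frac{3H}8-\frac H8=\frac H4. \tag{10}$$

*Many spine buyers are served.* In the full instance, consider the spine site of length $h\in[H/2,H)$ in one stage. Condition on everything except the position and value of its active buyer, and apply Lemma 5 to its row.

Cutting at the active buyer removes all later stages. What remains of the present stage is distributed as a free stage conditioned on $\mathcal E_x$, with $x$ uniform of length $h$. So (10) bounds from below the sum over $h$ of the expected shares $z^-$.

The active buyer has value $t+2\varepsilon$ with probability $1/2$. By Lemma 5, the active spine buyers of each stage have total expected share at least $H/16-o(1)$ as $n\to\infty$. Their values are at most $1/2$, while $\mathrm{OPT}=m$. Hence $\Lambda\ge dTH/32$.

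We have shown that
$$\Lambda\ge d\min\Big\{\frac{H^2}{2048\,T},\ \frac{TH}{32}\Big\}=\Omega(dM^{3/4})=\Omega\big(m(d/m)^{1/4}\big).\qquad∎$$

Combining this with Theorems 1–4 gives the threshold for asymptotic efficiency.

**Corollary 1.** *Let $d=d(m)$. Feasible IR, WBB and SP mechanisms with loss $o(m)$ exist if and only if $d=o(m)$. The same holds with IC in place of SP.*

### 4.2 Collusion-proofness

Following [13], a *cartel* is a connected set of buyers with a common valuation. A mechanism is *collusion-proof* (CP) if no cartel can raise the sum of its members' utilities by a joint misreport. A Sybil attacker has use for only $d$ items, whereas a cartel can have use for the entire supply.

**Theorem 7.** *Every IR, WBB and CP mechanism has loss at least $m/9$, even for $d=1$.*

*Proof.* Arrange $n$ blocks in a row, each a clique of $m$ unit-demand buyers of value $0$. A single edge leads from the seller to the first block, and from each block to the next. The last block leads to $m$ unit-demand buyers of value $1$.

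Each block is a cartel. Define its utility as the sum of its members' utilities, and its share as the expected fraction of its members who receive an item. A block cuts the network by dropping its outgoing edges.

The proof of Lemma 5 now applies to blocks, with CP in place of IC and $m$ in place of $d$. So does the derivation of (9), which gives a loss of at least $m/9$. ∎

## 5 Conclusions and Future Work

For identical items and bounded marginal values, a seller who depends on invitations can approach the optimal welfare on every network, provided that each buyer's demand is small relative to the supply. She needs no prior and no rewards, and she can withstand arbitrary Sybil attacks by risk-neutral buyers. Large demands and large cartels each rule this out.

Three questions remain. First, the optimal exponent of $d/m$ lies between $1/22$ and $1/4$, and we do not know whether Sybil-proofness changes it. Second, ADM is Sybil-proof only in expectation, and it is open whether a deterministic Sybil-proof mechanism can have sublinear loss. Third, our scores rely on a single scale of prices, so heterogeneous items and multiple sellers will need further ideas.
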